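\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\pf}[1]{\medskip\noindent\textbf{Proof of #1.}}
\newcommand{\done}{\hfill$\square$\medskip}

\begin{document}

\title{Active Learning for Fair Lotteries and Linear Programs:\\ The Price of Limited Feedback Is Additive}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent A planner repeatedly chooses a lottery over allocations described by $d$ features. Each of $K$ agents has an unknown linear reward, and only $m$ agents can be asked for a noisy report in each period. We show that the minimax regret, both for max-min fairness and for linear programs with noisy coefficients, is $\sqrt{(d^2+K/m)T}$ up to logarithmic factors. Existing confidence-bound methods give $d\sqrt{KT/m}$. Thus the cost of learning and the cost of limited feedback add rather than multiply, and one report per period is as good as all $K$ whenever $K\le d^2$. For max-min fairness the guarantee holds in every single period. This determines, for linear programs, the trade-off between regret and feedback left open by Bhattacharya, Nguyen, Sun and Tawarmalani. We also prove an additive bound when fairness is judged ex post and the set of allocations is convex, and show that it fails without convexity.
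\end{abstract}

\section{Introduction}

Many allocation decisions affect far more people than a planner can consult. A food bank fixes the contents of a weekly basket for thousands of households, and a relief agency divides supplies among sites that serve many communities. Recipients learn what a decision is worth only by living with it, and only a few of them can be asked about it afterwards.

Bhattacharya, Nguyen, Sun and Tawarmalani \cite{BNST} introduced an active learning framework for such problems, in which the planner chooses whom to ask. They obtained sub-linear regret for max-min fairness, envy and stability from a constant number of reports per period. They closed by asking whether this is still possible for constrained problems, such as a linear program (LP) with noisy coefficients, and how regret trades off against the amount of feedback.

We study these questions under linear bandit feedback. An allocation has $d$ features, each of $K$ agents has an unknown linear reward or constraint, and $m$ agents per period each report one noisy number. Sub-linear regret is easy to obtain. With full feedback the regret is $\tilde O(d\sqrt T)$, where $\tilde O$ hides powers of $\log(dKT)$, and repeating every decision until everyone has been asked gives $\tilde O(d\sqrt{KT/m})$. The real question is whether the factor $\sqrt{K/m}$ must be paid. It seems that it should be, since the agents have unrelated parameters and any one of them can make a decision unfair.

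We make three contributions. First, Section~\ref{sec:lottery} shows that the factor need not be paid. The minimax regret for max-min fairness over lotteries is
\[
\tilde\Theta\Big(\min\Big\{T,\ \sqrt{(d^2+K/m)\,T}\Big\}\Big)
\]
for all $d,K,m$ and $T$. Up to logarithms, $\lceil K/d^2\rceil$ reports per period are therefore necessary and sufficient to match full feedback. The unfairness of every lottery played is controlled, so no agent's loss in one period is offset against a gain in another.

Second, Section~\ref{sec:expost} judges fairness on the allocation actually drawn. If the set of allocations is convex, as it is for divisible goods, the leading term in $K/m$ is again free of the dimension. If it is not convex, the dimension and $K/m$ can multiply.

Third, Section~\ref{sec:lp} extends both upper bounds to LPs in which the objective and all constraints are unknown. No gap, strict feasibility or known feasible point is assumed. Table~\ref{tab} gives an outline.

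\begin{table}[h]
\centering
\begin{tabular}{lccc}
\hline
Decision & Repeating each decision & New upper bound & Lower bound\\
\hline
Lottery & $d\sqrt{K/m}$ & $d+\sqrt{K/m}$ & $d+\sqrt{K/m}$\\
Ex post, convex set & $d\sqrt{K/m}$ & $d(K/m)^{1/4}+\sqrt{K/m}$ & $d+\sqrt{K/m}$\\
Ex post, finite set & $d\sqrt{K/m}$ & --- & $\sqrt{dK/m}$\\
\hline
\end{tabular}
\caption{Worst-case regret divided by $\sqrt T$, up to logarithmic factors.}
\label{tab}
\end{table}

As in \cite{BNST}, our concern is the amount of feedback and not computation. Our algorithms maintain a set of size exponential in $d$.

\subsection{Related Works}

\textit{Fair and constrained bandits:} Lotteries that are evaluated period by period are standard in fair multi-agent bandits \cite{HMS} and in bandits with linear constraints \cite{PGBJ}. For an LP with unknown constraints, Gangrade, Chen and Saligrama \cite{GCS} obtain $\tilde O(d\sqrt T)$ regret and violation, and \cite{GGSS} tests feasibility. These works observe every agent or constraint in every period. Limited feedback is treated in \cite{BNST}, through confidence bounds for every unknown parameter.

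\textit{Matrix games with bandit feedback:} A game with $N$ columns and $K$ rows can be solved to accuracy $\eps$ from $\tilde O((N+K)/\eps^2)$ entries \cite{GK}, and similar additive bounds hold in on-demand sampling \cite{HJZ}. They concern the final output, and the decisions made on the way may be very unfair. Hait, Li, Luo and Zhang \cite{HLLZ} proved $t^{-1/2}$ convergence of the strategies actually played when actions are observed. Zhang \cite{Zhang} then obtained the optimal duality gap $\tilde O(\sqrt{(N+K)/t})$. This is the closest earlier result. It controls both players, and it gives the additive law for $m=1$ and a list of $N$ unstructured allocations. Our bound controls only the planner's side, but it does not depend on $N$, which is exponential for bundles and infinite for divisible goods, and it covers every $m$.

\textit{Techniques:} We use multiplicative weights with a width bound \cite{PST}, sampling of reweighted constraints \cite{Clarkson}, a randomized form of halving \cite{Littlestone}, robust inverse-propensity estimates \cite{CKJ}, and a schedule of tests in the spirit of Levin \cite{Levin}. Growing a sparse lottery by adding poorly covered points recalls \cite{Monster}, and playing a running average recalls \cite{Cutkosky}. Section~\ref{sec:expost} tracks all constraints at dyadic scales, as Carmon, Jambulapati, Jin and Sidford \cite{CJJS} do for a known matrix. Section~\ref{sec:lp} is an inexact level-set method \cite{ABDFR}. What is new is a construction in which one fair lottery supplies all the data, while only a few agents at a time are learned accurately.

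\section{Max-min Fairness over Lotteries}\label{sec:lottery}

Let $\cK=\{1,\dots,K\}$ be the set of agents. Allocations are identified with their feature vectors, which form a known compact set $\cA\subset\R^d$ with convex hull $\cX$. It is convenient to work with costs, so let $g_j(a)$ be the negative of the reward of agent $j$ under allocation $a$.

In period $t$ the planner chooses a lottery over $\cA$, with mean $x_t\in\cX$, and an allocation $a_t$ is drawn from it. The planner chooses at most $m\le K$ agents and sees a report $Y_{t,j}$ from each of them.

\begin{assumption}\label{assm}
Each $g_j$ is an unknown affine function. Given the past and the choices of period $t$, the law of $(Y_{t,j})_{j}$ depends only on $a_t$, with $\E Y_{t,j}=g_j(a_t)$ and $\E Y_{t,j}^2\le1$.
\end{assumption}

In particular $|g_j|\le1$ on $\cX$. After rescaling, Assumption~\ref{assm} covers bounded rewards with subgaussian noise. Reports in the same period may be correlated. Define
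\[
f(x)=\max_{j\in\cK}g_j(x),\qquad v^*=\min_{x\in\cX}f(x),\qquad
R_T=\E\sum_{t=1}^T\big(f(x_t)-v^*\big).
\]
We call $f(x)-v^*$ the \emph{gap} of $x$, and write $K_m=\lceil K/m\rceil$.

\subsection{A Special Example: Choosing a Common Basket}

Let $\cA=\{-1,1\}^d$ record which of $d$ goods go into a basket. Suppose that there are $K=d^2$ households and $m=1$. There are about $d^3$ unknown coefficients. We want a gap of $\eps$ after about $d^2/\eps^2$ periods, so a typical household can be asked only about $1/\eps^2$ times. That is enough to learn its opinion of one basket.

Three natural approaches fall short. Learning every household takes $Kd^2/\eps^2$ periods. Learning only the households that object needs about $d$ objections, but finding each one can take $K/\eps^2$ periods. Letting two no-regret learners choose the baskets and the households uses the right number of samples, but only the time average of the baskets is fair.

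Our approach builds a lottery from $n\approx d$ \emph{candidates}, each of weight at most about $1/n$. It rests on three observations.

First, a candidate need not be fair. It may exceed the target by $n\eps$ for some agents, provided its excess is about $\eps$ on average over the agents whom the current lottery treats worst. The first condition is checked by asking everyone very briefly, and the second by asking a few sampled agents at length.

Second, the candidate is drawn at random from the points not yet ruled out, and the data that test it also test every other point. The chance that it fails equals the fraction of points ruled out. Hence there are only $\tilde O(d)$ failures.

Third, candidates stay in the lottery, so the planner keeps hearing about them. A candidate of age $s$ contributes a variance proportional to $1/s$ to the estimate of an agent's total. The sum over ages is logarithmic. All $K$ totals can therefore be followed through all $n$ changes of the lottery for about the price of one survey.

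\subsection{Our Algorithm and Regret Analysis}\label{sec:alg}

\textit{Coordinates.} Append a constant feature and restrict to the span of $\cA$. Then each $g_j$ is linear. The dimension grows by at most one, and we still call it $d$. Take as a basis $d$ elements of $\cA$ whose determinant is largest in absolute value \cite{AK}. By Cramer's rule we may then assume that $e_1,\dots,e_d\in\cA$ and $\cX\subseteq[-1,1]^d$, so every coefficient of $g_j$ lies in $[-1,1]$.

Divide $[-1,1]^d$ into cubes of side $1/(4dT)$, and let $H_0$ contain one point of $\cX$ from each cube that meets $\cX$. Then $|H_0|\le(8dT)^d$, and a minimizer $x^\circ$ of $f$ over $H_0$ has gap at most $1/(4T)$. To play a point of $\cX$ means to play a fixed lottery with that mean. A distribution on $\cX$ is played as a compound lottery.

\textit{Estimates.} For a confidence parameter $\delta\in(0,1]$ and a large absolute constant $C_0$, put
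\[
L=\lceil C_0\log(2dKT/\delta)\rceil,\qquad \Gamma=1000L.
\]
To \emph{estimate with accuracy $\beta$} the mean of a variable whose second moment is at most $V$, we use the median of means of Lemma~\ref{lem:mom}. It takes at most $40LV/\beta^2$ samples.

Suppose a point $\xi$ is drawn with $\E\xi\xi^\top=\Sigma$, and agent $j$ reports $Y$. Then
\begin{equation}\label{eq:ips}
\E\big[x^\top\Sigma^{-1}\xi\,Y\big]=g_j(x),\qquad
\E\big[(x^\top\Sigma^{-1}\xi\,Y)^2\big]\le x^\top\Sigma^{-1}x .
\end{equation}
One set of reports thus gives an estimate at every $x$. Each estimate is accurate with high probability, although they need not all be accurate together.

\textit{Phases.} The algorithm runs phases with $\eps=1/4,1/8,\dots$. Each phase receives a point $\bar z$ and a lower bound $\lambda$ on $v^*$ from the previous one. The first receives any $\bar z\in\cX$ and $\lambda=-1$.

\begin{algo}[One phase, for lotteries]\label{alg:1}
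Set $n=40\Gamma dL$, $\tau=\lceil 4KL^2/(mn\eps^2)\rceil$ and $H=H_0$. For iterations $i=1,\dots,n$ do the following.
\begin{enumerate}
\item \textbf{Lottery.} In every period of this iteration play the distribution $q_i$ that puts weight $\omega_s$ on $z_s$ for $s<i$, weight $\eps/d$ on each $e_k$, and the remaining weight on $\bar z$. Put
\[
\Sigma_i=\frac{\eps}{d}I+\sum_{s<i}\omega_sz_sz_s^\top,\qquad
\rho_i(x)=\max\Big\{1,\ \frac{x^\top\Sigma_i^{-1}x}{2n}\Big\}.
\]
\item \textbf{Candidate.} Draw $z_i$ uniformly from $H$. It is not used before Step 5.
\item \textbf{Census.} For $\tau$ periods, ask a uniformly random set of $m$ agents. For each $j$ compute
\begin{equation}\label{eq:census}
\hat S_j(i)=\sum_t\operatorname{clip}\Big(\frac{K}{m\tau}\cdot\frac{Y_{t,j}}{i-s_t}\Big).
\end{equation}
The sum is over the census periods of iterations $1,\dots,i$ in which $j$ was asked and the component drawn was a candidate, whose index is $s_t$. Here $\operatorname{clip}$ projects onto $[-\eps/(2L),\eps/(2L)]$. Let $\hat y$ be the distribution on $\cK$ proportional to $\exp(\hat S_j(i)/\eps)$.
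\item \textbf{Interviews.} Draw $J_1,\dots,J_n$ independently from $\hat y$. Hold an interview $(J_k,k)$ for each $k\le n$. Hold an interview $(j,n)$ for each $j\in\cK$, taking $m$ agents at a time.

In interview $(j,k)$, use fresh periods and \eqref{eq:ips} to estimate $g_j(x)$ with accuracy $k\eps\sqrt{\rho_i(x)}$ for each $x\in H$. Here $\xi$ is the point drawn, replaced by $0$ when the component drawn is $\bar z$. Delete $x$ from $H$ if its estimate exceeds $\lambda+2\eps+k\eps\rho_i(x)$.
\item \textbf{Update.} Set $\omega_i=1/(2n\rho_i(z_i))$ if $z_i$ is still in $H$, and $\omega_i=0$ otherwise. If $H$ is empty, increase $\lambda$ by $\eps$ and reset $H=H_0$.
\end{enumerate}
\textbf{Output} the point $\sum_i\omega_iz_i/\sum_i\omega_i$ and the final $\lambda$.
\end{algo}

The weights $\omega_i$ sum to at most $1/2$, so $q_i$ is a distribution. If they all vanish, the output point is arbitrary. In Step 4 we use the bound $V=2n\rho_i(x)$. The length of interview $(j,k)$ is then the same for all $x$, and is at most $80Ln/(k\eps)^2$.

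\begin{theorem}\label{thm:main}
Under Assumption~\ref{assm}, with probability at least $1-\delta$, Algorithm~\ref{alg:1} satisfies
\[
\lambda_t\le v^*\le f(x_t)\le\lambda_t+C\,\frac{d\,L^{7/2}+\sqrt{K/m}\,L^2}{\sqrt t}
\qquad\text{for all }t\le T.
\]
Here $\lambda_t$ is the value of $\lambda$ in period $t$, and $C$ is an absolute constant. With $\delta=1/T$ this gives $R_T=\tilde O\big(\sqrt{(d^2+K/m)T}\big)$.
\end{theorem}

\begin{theorem}\label{thm:lower}
Let $\cA$ be $\{-1,1\}^d$ or $[-1,1]^d$. For all $K,m,T$ and every policy, some instance satisfying Assumption~\ref{assm} has
\[
R_T\ge c\min\Big\{T,\ \sqrt{(d^2+K/m)T}\Big\},
\]
where $c>0$ is an absolute constant.
\end{theorem}

The two terms have separate causes. The term $d^2$ is the cost of optimizing for one agent \cite{DHK}. The term $K/m$ is the cost of finding one dissatisfied agent when there are only two allocations. Theorem~\ref{thm:main} says that the general problem is no harder than the harder of these two.

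Theorem~\ref{thm:main} also gives a feasibility test like the one for stable assignments in \cite{BNST}. Read $g_j\le0$ as a constraint. If $v^*\le-\eta$, then every lottery after the first $\tilde O((d^2+K/m)/\eta^2)$ periods satisfies all constraints. If $v^*\ge\eta$, then by the same time $\lambda_t>0$ certifies that no lottery does.

The main difficulty in the proof is that the census determines the weights of the agents only up to a constant factor. Such an error would ruin the usual multiplicative weights argument, which relies on positive and negative terms cancelling. The interviews bound the average \emph{positive part} of a candidate's excess, and that bound survives a constant-factor change of weights.

\section{Ex-Post Fairness}\label{sec:expost}

We now judge the allocation that is actually drawn, as in \cite{BNST,GCS}. Define
\[
R_T^{\mathrm{post}}=\E\sum_{t=1}^T\Big(f(a_t)-\min_{a\in\cA}f(a)\Big).
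\]
For a general set $\cA$ the additive law fails. The proof is a standard hidden-entry argument, in the spirit of maximin action identification \cite{GKK}.

\begin{proposition}\label{prop:finite}
Let $d\ge16$ and $\cA=\{e_1,\dots,e_d\}$. For every policy, some instance has $R_T^{\mathrm{post}}\ge c\min\{T,\sqrt{dKT/m}\}$.
\end{proposition}

\subsection{Our Algorithm and Regret Analysis}

Suppose now that $\cA=\cX$ is convex. Drawing a candidate from the lottery is no longer harmless, so we replace the census by playing averages of consecutive candidates.

We use the Kiefer--Wolfowitz theorem \cite{KW}: every finite set $F\subset\R^d$ carries a distribution whose second-moment matrix is invertible on the span of $F$ and satisfies $x^\top\Sigma^{-1}x\le d$ for all $x\in F$. We call it the \emph{design} of $F$. By \eqref{eq:ips}, playing it for $40Ld/\beta^2$ periods estimates one $g_j$ with accuracy $\beta$ at each point of $F$. If $F\subseteq H_0$ and we replace $L$ by $2dL$, then with probability at least $1-e^{-L}$ the estimates are accurate at all points together. We call these \emph{uniform} estimates.

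The phases are as before. Write $h_j(x)=g_j(x)-\lambda-2\eps$ for the current $\lambda$. Let $h_{sj}$ be the value of $h_j(z_s)$ when $z_s$ is accepted, and put $S_j(i)=\frac1{7n}\sum_{s<i}h_{sj}$.

\begin{algo}[One phase, for a convex set]\label{alg:2}
Set $n=\Gamma\lceil\sqrt{K_m}\,\rceil$ and $F=H_0$.

\textbf{Coarse elimination.} For each $\beta\in\{1/2,1/4,\dots\}$ with $\beta>n\eps/2$, in decreasing order, play the design of $F$ and estimate every $g_j$ uniformly with accuracy $\beta$. Keep in $F$ the points whose estimated $f$ is within $2\beta$ of the smallest. Then set $H=F$, and for $i=1,\dots,n$ do the following.
\begin{enumerate}
\item \textbf{Weights.} Let $\hat y_j$ be proportional to $\sum_{s=1}^i\exp\big((\hat S_j(i)-\hat S_j(s))/\eps\big)$, where $\hat S_j(1)=0$.
\item \textbf{Attempt.} Independently draw $J_1,\dots,J_{2n}$ from $\hat y$ and $2L$ candidates uniformly from $H$. For each candidate $z$ and each $k$, play $z$ and estimate $h_{J_k}(z)$ with accuracy $k\eps$. If for some candidate the $k$-th estimate is at most $3k\eps$ for all $k$, accept it as $z_i$ and go to Step 4.
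\item \textbf{Deletion.} Otherwise, play the design of $F$ and estimate $h_{J_k}(x)$ with accuracy $k\eps$ for each $k$ and each $x\in H$. Delete $x$ if for some $k$ its estimate exceeds $k\eps$. If $H$ is empty, increase $\lambda$ by $\eps$ and reset $H=F$. Return to Step 2.
\item \textbf{Survey.} Let $b$ be the largest power of two dividing $i$. Play the average of $z_{i-b+1},\dots,z_i$, and estimate every $g_j$ there with accuracy $n\eps/(bL)$. The binary expansion of $i$ splits $\{1,\dots,i\}$ into blocks surveyed in this way. Substitute their estimates into the definition of $S_j(i+1)$ to obtain $\hat S_j(i+1)$.
\end{enumerate}
\textbf{Output} the point $\frac1n\sum_iz_i$ and the final $\lambda$.
\end{algo}

Let $D=C_1L^6(d^2\sqrt{K_m}+K_m)$ for a large absolute constant $C_1$. After the first phase with $\Gamma\eps\le\sqrt{D/T}$, the planner plays its output point in all remaining periods.

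\begin{theorem}\label{thm:expost}
Let Assumption~\ref{assm} hold and let $\cA$ be convex. With $\delta=1/T$, this policy satisfies
\[
R_T^{\mathrm{post}}=\tilde O\Big(\big(d\,(K/m)^{1/4}+\sqrt{K/m}\big)\sqrt T\Big).
\]
\end{theorem}

The bound is at most $\tilde O((d^2+\sqrt{K/m})\sqrt T)$, so it is again additive. For convex $\cA$, Jensen's inequality gives $R_T^{\mathrm{post}}\ge R_T$, and Theorem~\ref{thm:lower} applies. Theorem~\ref{thm:expost} is therefore tight up to logarithms when $K/m=O(1)$ or $K/m\ge d^4$. In between, a factor of at most $\tilde O(\sqrt d)$ remains, and we have not removed it.

\section{Linear Programs with Noisy Coefficients}\label{sec:lp}

\subsection{Model and Regret Measure}

Add an unknown affine objective $g_0$. It satisfies Assumption~\ref{assm}, and observing it uses one of the $m$ reports. Consider the program
\[
u^*=\min\{g_0(x):\ x\in\cX,\ g_j(x)\le0\text{ for all }j\in\cK\},
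\]
which we assume to be feasible. Each period is charged the larger of its sub-optimality and its worst violation:
\[
R_T^{\mathrm{LP}}=\E\sum_{t=1}^T\max\{0,\ g_0(x_t)-u^*,\ g_1(x_t),\dots,g_K(x_t)\}.
\]

\subsection{Algorithm}

The value $u^*$ is not a continuous function of the coefficients, so we cannot simply estimate it. We approach it from below. For $u\in[-1,u^*]$ let
\[
f_u(x)=\max\{(g_0(x)-u)/2,\ g_1(x),\dots,g_K(x)\}.
\]
Minimizing $f_u$ is a max-min problem with $K+1$ agents that satisfies Assumption~\ref{assm}. Let $D=C_1(d^2L^7+K_mL^4)$ if Algorithm~\ref{alg:1} is used, and let $D$ be as in Section~\ref{sec:expost} if Algorithm~\ref{alg:2} is used.

\begin{algo}[Level search]\label{alg:3}
To \emph{evaluate} $u$, run the phases from the start on $f_u$. After each phase, return $\lambda$ if $\lambda\ge10\Gamma\eps$. Otherwise, if $\Gamma\eps\le\sqrt{D/T}$, play the output point in all remaining periods.

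Set $u=-1$, and let $\hat G$ be the result of evaluating $u$. Then repeat the following. Evaluate $u+s$ for $s=\hat G,2\hat G,4\hat G,\dots$ until a result is less than $0.6\,\hat G$. Replace $u$ by $u+s$ and $\hat G$ by that result.
\end{algo}

\begin{theorem}\label{thm:lp}
Let Assumption~\ref{assm} hold and take $\delta=1/T$. Algorithm~\ref{alg:3}, run with Algorithm~\ref{alg:1}, satisfies
\[
R_T^{\mathrm{LP}}=\tilde O\Big(\min\Big\{T,\ \sqrt{(d^2+K/m)T}\Big\}\Big).
\]
For $d\ge2$ this is minimax optimal up to logarithmic factors. If $\cA$ is convex and Algorithm~\ref{alg:2} is used, the bound of Theorem~\ref{thm:expost} holds for $R_T^{\mathrm{LP}}$ with $a_t$ in place of $x_t$.
\end{theorem}

\section{Conclusion}

For max-min fairness and linear programs over lotteries, limiting feedback to $m$ agents adds $\sqrt{KT/m}$ to the minimax regret, up to logarithmic factors. The planner has to hear from everyone, but does not have to learn everyone's preferences. Proposition~\ref{prop:finite} shows that this depends on being able to mix decisions.

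Two questions remain. The first is whether the rate of Theorem~\ref{thm:main} can be reached ex post on every convex set. The second is whether it can be reached in polynomial time. Our algorithms are exponential in $d$ and have large constants, so they determine what is statistically possible and are not meant for direct use.

\begin{thebibliography}{99}\small

\bibitem{Monster} A.~Agarwal, D.~Hsu, S.~Kale, J.~Langford, L.~Li, and R.~Schapire. Taming the monster: A fast and simple algorithm for contextual bandits. In \emph{ICML}, 2014.

\bibitem{ABDFR} A.~Aravkin, J.~Burke, D.~Drusvyatskiy, M.~Friedlander, and S.~Roy. Level-set methods for convex optimization. \emph{Mathematical Programming}, 174, 2019.

\bibitem{AK} B.~Awerbuch and R.~Kleinberg. Online linear optimization and adaptive routing. \emph{Journal of Computer and System Sciences}, 74, 2008.

\bibitem{BNST} R.~Bhattacharya, T.~Nguyen, W.~W. Sun, and M.~Tawarmalani. Active learning for fair and stable online allocations. arXiv:2406.14784, 2024.

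\bibitem{CKJ} R.~Camilleri, J.~Katz-Samuels, and K.~Jamieson. High-dimensional experimental design and kernel bandits. In \emph{ICML}, 2021.

\bibitem{CJJS} Y.~Carmon, A.~Jambulapati, Y.~Jin, and A.~Sidford. A whole new ball game: A primal accelerated method for matrix games and minimizing the maximum of smooth functions. arXiv:2311.10886, 2023.

\bibitem{Clarkson} K.~Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. \emph{Journal of the ACM}, 42, 1995.

\bibitem{Cutkosky} A.~Cutkosky. Anytime online-to-batch, optimism and acceleration. In \emph{ICML}, 2019.

\bibitem{DHK} V.~Dani, T.~Hayes, and S.~Kakade. Stochastic linear optimization under bandit feedback. In \emph{COLT}, 2008.

\bibitem{Freedman} D.~Freedman. On tail probabilities for martingales. \emph{Annals of Probability}, 3, 1975.

\bibitem{GCS} A.~Gangrade, T.~Chen, and V.~Saligrama. Safe linear bandits over unknown polytopes. arXiv:2209.13694, 2022.

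\bibitem{GGSS} A.~Gangrade, A.~Gopalan, V.~Saligrama, and C.~Scott. Testing the feasibility of linear programs with bandit feedback. arXiv:2406.15648, 2024.

\bibitem{GKK} A.~Garivier, E.~Kaufmann, and W.~Koolen. Maximin action identification: A new bandit framework for games. In \emph{COLT}, 2016.

\bibitem{GK} M.~Grigoriadis and L.~Khachiyan. A sublinear-time randomized approximation algorithm for matrix games. \emph{Operations Research Letters}, 18, 1995.

\bibitem{HJZ} N.~Haghtalab, M.~Jordan, and E.~Zhao. On-demand sampling: Learning optimally from multiple distributions. In \emph{NeurIPS}, 2022.

\bibitem{HLLZ} S.~Hait, P.~Li, H.~Luo, and M.~Zhang. Near-optimal last-iterate convergence for zero-sum games with bandit feedback and opponent actions. arXiv:2605.09363, 2026.

\bibitem{HMS} S.~Hossain, E.~Micha, and N.~Shah. Fair algorithms for multi-agent multi-armed bandits. In \emph{NeurIPS}, 2021.

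\bibitem{KW} J.~Kiefer and J.~Wolfowitz. The equivalence of two extremum problems. \emph{Canadian Journal of Mathematics}, 12, 1960.

\bibitem{Levin} L.~Levin. One way functions and pseudorandom generators. \emph{Combinatorica}, 7, 1987.

\bibitem{Littlestone} N.~Littlestone. Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. \emph{Machine Learning}, 2, 1988.

\bibitem{PGBJ} A.~Pacchiano, M.~Ghavamzadeh, P.~Bartlett, and H.~Jiang. Stochastic bandits with linear constraints. In \emph{AISTATS}, 2021.

\bibitem{PST} S.~Plotkin, D.~Shmoys, and \'E.~Tardos. Fast approximation algorithms for fractional packing and covering problems. \emph{Mathematics of Operations Research}, 20, 1995.

\bibitem{Zhang} Y.~Zhang. Minimax last-iterate convergence in matrix games with observed actions. arXiv:2609.34656, 2026.

\end{thebibliography}

\appendix
\begin{center}{\Large\bf Appendices}\end{center}

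\noindent Throughout, $u^+=\max\{u,0\}$ and $\log$ is the natural logarithm. We take $C_0$ large enough that $L\ge\log(8dT)$ and $L\ge2\log(2nK)$, for both choices of $n$. Thus $L\ge2$ and $\log|H_0|\le dL$.

We analyze only phases with $\eps\ge1/(4T)$, of which there are at most $2L$. Over all these phases, the proofs for each algorithm exclude $O(d^2K^2L^5)$ events, each of probability at most $2e^{-L}$. For large $C_0$ their total probability is at most $\delta$.

\section{Proofs for Section~\ref{sec:lottery}}

We first give three lemmas on estimation.

\begin{lemma}\label{lem:mom}
Let $\E Z^2\le V$ and $\beta>0$. From at most $40LV/\beta^2$ independent copies of $Z$, one can compute a number that is within $\beta$ of $\E Z$ with probability at least $1-e^{-L}$.
\end{lemma}

\pf{Lemma~\ref{lem:mom}}
If $V\le\beta^2$, return $0$ and use no samples. Otherwise take $8L$ groups of $\lceil4V/\beta^2\rceil\le5V/\beta^2$ samples, and return the median of the group means. By Chebyshev's inequality, each group mean errs by more than $\beta$ with probability at most $1/4$. By Hoeffding's inequality, at least half of them do so with probability at most $e^{-L}$. \done

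\begin{lemma}\label{lem:sample}
Let $U_1,\dots,U_r$ be independent copies of $U\ge0$. If $\E\min\{U,r\}>L+1$, then $\PP(U_k\le k\text{ for all }k\le r)\le e^{-L}$.
\end{lemma}

\pf{Lemma~\ref{lem:sample}}
Since $\min\{U,r\}\le1+\sum_{k=1}^r\one\{U>k\}$, we have $\sum_k\PP(U>k)>L$. The probability in question is $\prod_k(1-\PP(U>k))\le e^{-L}$. \done

\begin{lemma}\label{lem:census}
In Algorithm~\ref{alg:1}, fix $i$ and $j$. With probability at least $1-2e^{-L}$,
\[
\Big|\hat S_j(i)-\sum_{s<i}\omega_sg_j(z_s)\Big|\le2\eps .
\]
\end{lemma}

\pf{Lemma~\ref{lem:census}}
For a census period $t$ of an iteration $r\le i$, let $X_t$ be the summand of \eqref{eq:census} before clipping. Set $X_t=0$ if $t$ does not appear in that sum. Write $\E_t$ for expectation given the past. Agent $j$ is asked with probability $m/K$, independently of the component drawn, so
\[
\E_tX_t=\frac1\tau\sum_{s<r}\frac{\omega_sg_j(z_s)}{i-s},\qquad
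\E_tX_t^2\le\frac{K}{m\tau^2}\sum_{s<r}\frac{\omega_s}{(i-s)^2}.
\]
Each index $s<i$ appears in exactly $\tau(i-s)$ of these periods. Hence $\sum_t\E_tX_t=\sum_{s<i}\omega_sg_j(z_s)$. Since $\omega_s\le1/(2n)$, we also have, surely,
\[
\sum_t\E_tX_t^2\le\frac{K}{m\tau}\sum_{s<i}\frac{\omega_s}{i-s}\le\frac{K(1+\log n)}{2m\tau n}\le\frac{\eps^2}{8L}=:V.
\]
Clipping changes $X_t$ by at most $2LX_t^2/\eps$. It therefore changes the sum of conditional means by at most $2LV/\eps=\eps/4$.

The centered clipped terms are martingale differences bounded by $b=\eps/L$, with total conditional variance at most $V$. By Freedman's inequality \cite{Freedman}, the absolute value of such a sum exceeds $\sqrt{2VL}+2bL/3$ with probability at most $2e^{-L}$. This threshold is $\eps/2+2\eps/3$, so the total error is less than $2\eps$. \done

The next lemma is the core of the proof.

\begin{lemma}\label{lem:phase}
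Suppose that the input of a phase of Algorithm~\ref{alg:1} satisfies $-1\le\lambda\le v^*$ and $f(\bar z)\le\lambda+2\Gamma\eps$. Outside the excluded events, the following hold.
\begin{enumerate}
\item[(a)] In every period of the phase, $\lambda_t\le v^*$ and $f(x_t)\le\lambda_t+3\Gamma\eps$.
\item[(b)] The output $(\bar z',\lambda')$ satisfies $\lambda'\le v^*$ and $f(\bar z')\le\lambda'+\Gamma\eps$.
\end{enumerate}
The phase lasts at least $1/\eps^2$ and at most $O\big((d^2L^5+K_mL^2)/\eps^2\big)$ periods.
\end{lemma}

\pf{Lemma~\ref{lem:phase}}
Let $\lambda^{(i)}$ be the value of $\lambda$ at the start of iteration $i$. Put $\rho_i=\rho_i(z_i)$ and $h_{ij}=g_j(z_i)-\lambda^{(i)}-2\eps$.

\emph{Step 1: excluded events.} Given the earlier iterations, $z_i$ is independent of the census, the sampled agents and the reports of iteration $i$. We may therefore assume the following for every $i$.
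\begin{enumerate}
\item[(E1)] The bound of Lemma~\ref{lem:census} holds for every $j$.
\item[(E2)] In every interview, the estimates at the two points $x^\circ$ and $z_i$ have their stated accuracy.
\item[(E3)] If $h_{iJ_k}\le2k\eps\rho_i$ for all $k\le n$, then $\sum_j\hat y_j\min\{h_{ij}^+/(2\eps\rho_i),\,n\}\le L+1$.
\end{enumerate}
For (E2), note that $\E\xi\xi^\top=\Sigma_i$, and use \eqref{eq:ips} and Lemma~\ref{lem:mom}. For (E3), apply Lemma~\ref{lem:sample} conditionally on $z_i$ and $\hat y$.

Let $\phi_i$ be the fraction of $H$ deleted in iteration $i$, and let $I_i$ indicate that $z_i$ is deleted. Condition on the earlier iterations and on all of iteration $i$ except $z_i$. Then $I_i$ is Bernoulli with mean $\phi_i$, so $\exp(I_i-2\phi_i)$ has conditional mean at most one. By Markov's inequality, outside an event of probability $e^{-L}$ we have
\begin{enumerate}
\item[(E4)] $\sum_iI_i\le2\sum_i\phi_i+L$.
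\end{enumerate}

\emph{Step 2: $\lambda$ remains a lower bound.} If $H$ becomes empty, then $x^\circ$ was deleted at the current value of $\lambda$. By (E2), $f(x^\circ)>\lambda+2\eps$. The gap of $x^\circ$ is at most $\eps$, so $v^*>\lambda+\eps$. Thus $\lambda\le v^*$ throughout. Initially $v^*\le\lambda+2\Gamma\eps$, so there are at most $2\Gamma$ resets.

\emph{Step 3: surviving candidates.} Suppose that $z_i$ is not deleted. By (E2), $h_{ij}\le2k\eps\rho_i$ for each interview $(j,k)$. The interviews $(j,n)$ give $h_{ij}\le2n\eps\rho_i$ for all $j$, so the minimum in (E3) equals its first argument. The interviews $(J_k,k)$ give the hypothesis of (E3). Multiplying by $\omega_i=1/(2n\rho_i)$, we get
\begin{equation}\label{eq:two}
\omega_ih_{ij}\le\eps\quad\text{for all }j,\qquad
\sum_j\hat y_j\,\omega_ih_{ij}^+\le\frac{(L+1)\eps}{n}.
\end{equation}
Both inequalities also hold if $z_i$ is deleted, since then $\omega_i=0$.

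\emph{Step 4: no agent accumulates a large excess.} Let
\[
w_j(i)=\exp\Big(\frac1\eps\sum_{s<i}\omega_sh_{sj}\Big),\qquad \Phi_i=\sum_jw_j(i),\qquad y_j=\frac{w_j(i)}{\Phi_i}.
\]
The terms $\lambda^{(s)}+2\eps$ do not depend on $j$, so (E1) gives $y_j\le e^4\hat y_j$. Using $e^u\le1+2u^+$ for $u\le1$, together with \eqref{eq:two},
\[
\frac{\Phi_{i+1}}{\Phi_i}\le1+\frac2\eps\sum_jy_j\,\omega_ih_{ij}^+\le1+\frac{2e^4(L+1)}{n}.
\]
Since $\Phi_1=K$, we get $\log\Phi_i\le\log K+110(L+1)\le200L$. Therefore
\begin{equation}\label{eq:total}
\sum_{s<i}\omega_sh_{sj}\le200L\eps\qquad\text{for all }j\text{ and all }i\le n+1.
\end{equation}
Now bound $g_j-\lambda^{(i)}$ at the mean of $q_i$, using that $\lambda$ never decreases. The candidates contribute at most $\sum_{s<i}\omega_s(h_{sj}+2\eps)\le200L\eps+\eps$. The points $e_k$ contribute at most $2\eps$, and $\bar z$ contributes at most $2\Gamma\eps$. The total is at most $3\Gamma\eps$, which proves (a).

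\emph{Step 5: the candidates have total weight at least $1/4$.} We first count deleted candidates. An iteration that leaves $H$ non-empty lowers $\log|H|$ by at least $\phi_i$. Hence the $\phi_i$ sum to at most $dL+1$ at each value of $\lambda$. By Step 2 and (E4), the number of deleted candidates is at most
\[
2(2\Gamma+1)(dL+1)+L\le10\Gamma dL=n/4 .
\]
Next, if $z_i$ survives and $\rho_i>1$, then $\omega_iz_i^\top\Sigma_i^{-1}z_i=1$, and so $\det\Sigma_{i+1}=2\det\Sigma_i$. The determinant starts at $(\eps/d)^d$ and never decreases. It never exceeds $1$, because the trace is at most $\eps+d/2\le d$. So this case occurs at most $d\log_2(d/\eps)\le2dL\le n/4$ times.

The remaining candidates number at least $n/2$, and each has weight $1/(2n)$. Thus $\sum_i\omega_i\ge1/4$. By \eqref{eq:total}, $g_j(\bar z')\le\lambda'+2\eps+800L\eps\le\lambda'+\Gamma\eps$ for all $j$, which proves (b).

\emph{Step 6: length.} The phase lasts at most
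\[
n\Big(\tau+\sum_{k\le n}\frac{80Ln}{k^2\eps^2}+K_m\frac{80L}{n\eps^2}\Big)=O\Big(\frac{n^2L+K_mL^2}{\eps^2}\Big)
\]
periods, and $n=O(dL^2)$. One interview with $k=1$ already lasts at least $1/\eps^2$ periods. \done

\pf{Theorem~\ref{thm:main}}
The first phase satisfies the hypothesis of Lemma~\ref{lem:phase}, because $|f|\le1$. By part (b), so does each later phase. By the lower bound on the length of a phase, every phase begun by time $T$ has $\eps\ge1/(4T)$.

If period $t$ lies in the phase with parameter $\eps$, summing the lengths of the phases gives $t=O((d^2L^5+K_mL^2)/\eps^2)$. Hence
\[
3\Gamma\eps=O\Big(\frac{dL^{7/2}+\sqrt{K_m}\,L^2}{\sqrt t}\Big),
\]
and part (a) gives the first claim, since $K_m\le2K/m$. For the second, sum over $t$. The excluded events contribute at most $2T\delta=2$. \done

In the lower bounds, reports take values in $\{-1,1\}$ and are independent across agents. For two such variables with means $u,u'\in[-1/2,1/2]$, comparison with the $\chi^2$ divergence gives
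\begin{equation}\label{eq:kl}
\mathrm{KL}\le\frac{(u-u')^2}{1-u'^2}\le\frac43(u-u')^2 .
\end{equation}

\pf{Theorem~\ref{thm:lower}}
It suffices to prove the two terms separately.

\emph{The term $d^2$.} This is the usual argument for linear bandits. Let $\Delta=\frac14\min\{T^{-1/2},d^{-1}\}$. For a uniformly random $\sigma\in\{-1,1\}^d$, put $g_1(x)=\Delta\langle\sigma,x\rangle$ and $g_j\equiv-1$ for $j>1$. The gap of $x$ is $\Delta\sum_k(1+\sigma_kx_k)$.

By \eqref{eq:kl} and the chain rule, the laws of the history before and after flipping $\sigma_k$ have divergence at most $16T\Delta^2/3\le1/3$. By Pinsker's inequality their total variation distance is at most $1/2$. Thus $\E[1+\sigma_kx_{t,k}]\ge1/2$ for all $t$ and $k$. The average regret is at least $dT\Delta/2=\frac18\min\{d\sqrt T,T\}$.

\emph{The term $K/m$.} We may assume $K\ge2$. Let $K'=2\lfloor K/2\rfloor$, and give the remaining agent, if there is one, the constant cost $-1$. Give half of the $K'$ agents the sign $\sigma_j=1$ and half the sign $\sigma_j=-1$. Only the first coordinate will matter, and we write it as $x$. In the null instance, $g_j(x)=\sigma_jx/4$. In instance $j$, the cost of agent $j$ is raised by $\Delta=\frac14\min\{1,\sqrt{K'/(mT)}\}$. The gap of $x$ is then $|\sigma_jx+2\Delta|/4$, which is at least $\Delta/2$ when $\sigma_jx\ge0$.

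Let $\PP_0$ and $\PP_j$ be the laws of the history. There are at most $mT$ reports. By \eqref{eq:kl}, the average of $\mathrm{KL}(\PP_0\|\PP_j)$ over $j$ is at most $4\Delta^2mT/(3K')\le1/12$. The average total variation distance is therefore at most $1/4$. For each $t$, the average of $\PP_0(\sigma_jx_t\ge0)$ is at least $1/2$, so the average of $\PP_j(\sigma_jx_t\ge0)$ is at least $1/4$. The average regret is at least $T\Delta/8$. \done

\section{Proofs for Section~\ref{sec:expost}}

\pf{Proposition~\ref{prop:finite}}
Let $\Delta=\frac18\min\{1,\sqrt{dK/(mT)}\}$, and draw $\mathbf j=(j_1,\dots,j_d)$ uniformly from $\cK^d$. Under $\PP_{\mathbf j}$, the cost $g_j(e_k)$ is $\Delta$ if $j=j_k$ and $0$ otherwise. Obtain $\PP_{k,\mathbf j}$ by setting all costs of $e_k$ to $0$. Under $\PP_{k,\mathbf j}$, each play of another allocation has regret $\Delta$.

Let $E_k$ be the event that $e_k$ is played more than $8T/d$ times. The average of $\PP_{\mathbf j}(E_k)$ over $k$ is at most $1/8$. Stop the history just before the reports on play number $\lfloor8T/d\rfloor+1$ of $e_k$. The stopped history determines $E_k$ and contains at most $8mT/d$ reports on $e_k$.

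The law $\PP_{k,\mathbf j}$ does not depend on $j_k$. Hence, on the stopped history, the average of $\mathrm{KL}(\PP_{k,\mathbf j}\|\PP_{\mathbf j})$ over $j_k$ is at most $\frac43\Delta^2\cdot8mT/(dK)\le1/6$. By Pinsker's inequality, the average of $\PP_{k,\mathbf j}(E_k)$ over $k$ and $\mathbf j$ is at most $1/8+\sqrt{1/12}<1/2$. Since $8T/d\le T/2$, the average regret is at least $T\Delta/4$. \done

\begin{lemma}\label{lem:phase2}
Let $\cA$ be convex. Suppose that the input of a phase of Algorithm~\ref{alg:2} satisfies $\lambda\le v^*\le\lambda+2\Gamma\eps$. Outside the excluded events, the output satisfies $\lambda'\le v^*\le f(\bar z')\le\lambda'+\Gamma\eps$. The phase lasts $O(L^4(d^2+K_m)/\eps^2)$ periods, and the gaps of the allocations played sum to $O\big(L^5(d^2\sqrt{K_m}+K_m)/\eps\big)$.
\end{lemma}

\pf{Lemma~\ref{lem:phase2}}
We exclude the failure of any uniform estimate, of any estimate in Steps 2 and 4 of the algorithm, and of any estimate at $x^\circ$ in Step 3. A few more events per attempt are excluded below. It suffices to do this for the first $n+(2\Gamma+1)(4dL+1)$ attempts, as we shall see that there are no more.

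\emph{Coarse elimination.} The step with accuracy $\beta$ keeps $x^\circ$ and leaves only points of gap at most $4\beta+\eps$. It lasts $O(K_mLd^2/\beta^2)$ periods and plays points of gap at most $8\beta+\eps\le10\beta$. Since $\beta>n\eps/2$ and $n^2\ge K_m$, these steps last $O(Ld^2/\eps^2)$ periods in all, with total gap $O(Ld^2\sqrt{K_m}/\eps)$.

Afterwards every point of $F$ has gap at most $5n\eps$. This is also true if no step is run, for then $n\eps\ge1$. Since $n\ge\Gamma$,
\begin{equation}\label{eq:width}
h_j(x)\le5n\eps+2\Gamma\eps\le7n\eps\qquad\text{for all }x\in F,\ j\in\cK.
\end{equation}

\emph{Attempts.} The point $x^\circ$ is deleted only if some $h_j(x^\circ)>0$. As in Step 2 of the proof of Lemma~\ref{lem:phase}, $\lambda\le v^*$ throughout, and there are at most $2\Gamma$ resets.

Given $J_1,\dots,J_{2n}$, call $x\in H$ \emph{bad} if $h_{J_k}(x)>2k\eps$ for some $k$. A candidate that is not bad passes the test. If at most half of $H$ is bad, then all $2L$ candidates are bad with probability at most $e^{-L}$, and we exclude this event. So more than half of $H$ is bad whenever an attempt fails.

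In the deletion step, each bad point escapes with probability at most $e^{-L}$. By Markov's inequality, more than half of the bad points escape with probability at most $2e^{-L}$, and we exclude this too. Each failed attempt then deletes at least a quarter of $H$, so $4dL+1$ of them would empty it. Hence fewer than $(2\Gamma+1)(4dL+1)=O(dL^2)$ attempts fail.

An attempt lasts $O(L^2/\eps^2)$ periods and a deletion step lasts $O(Ld/\eps^2)$. Together they last $O((nL^2+d^2L^4)/\eps^2)$ periods, each with gap at most $5n\eps$. Since $n=O(L\sqrt{K_m})$, their total gap is $O((L^4K_m+L^5d^2\sqrt{K_m})/\eps)$.

\emph{Averages of consecutive candidates.} An accepted candidate has $h_{iJ_k}\le4k\eps$ for all $k\le2n$. Apply Lemma~\ref{lem:sample} to each candidate $z$ drawn, with $U=h_J(z)^+/(4\eps)$ and $J\sim\hat y$, and exclude the corresponding event. By \eqref{eq:width}, $U\le2n$. Therefore
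\[
\sum_j\hat y_jh_{ij}^+\le4(L+1)\eps .
\]
Let $w_j(i)=\sum_{s=1}^i\exp((S_j(i)-S_j(s))/\eps)$ and $\Phi_i=\sum_jw_j(i)$. Each $\hat S_j(i)$ combines at most $L$ blocks, and each block contributes an error of at most $\frac{b}{7n}\cdot\frac{n\eps}{bL}$. Thus $|\hat S_j(i)-S_j(i)|\le\eps$, and so $w_j(i)/\Phi_i\le e^4\hat y_j$. Moreover $w_j(i+1)=w_j(i)e^{h_{ij}/(7n\eps)}+1$, where the exponent is at most $1$ by \eqref{eq:width}. It follows that
\[
\Phi_{i+1}\le\Phi_i\Big(1+\frac{8e^4(L+1)}{7n}\Big)+K .
\]
Hence $\log\Phi_i\le\log((n+1)K)+63(L+1)\le100L$ for all $i\le n+1$.

Consider the block $\{i-b+1,\dots,i\}$, for any $b\le i$. The quantity $\exp(\sum_{s=i-b+1}^ih_{sj}/(7n\eps))$ is one of the terms of $w_j(i+1)$. So the average $z$ of the candidates in this block satisfies
\begin{equation}\label{eq:block}
f(z)\le\lambda+2\eps+\frac{700Ln\eps}{b}\le\lambda+\frac{\Gamma n\eps}{b},
\end{equation}
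with $\lambda$ at its current value. Taking $i=b=n$ proves the claim about the output.

\emph{Surveys.} A survey of a block of length $b$ lasts $O(K_mL^3b^2/(n\eps)^2)$ periods. By \eqref{eq:block}, its total gap is $O(K_mL^4b/(n\eps))$. Blocks of the same length are disjoint, so the lengths of all blocks sum to at most $nL$. The surveys therefore last $O(K_mL^4/\eps^2)$ periods, with total gap $O(K_mL^5/\eps)$. Adding the three kinds of period proves the lemma. \done

\pf{Theorem~\ref{thm:expost}}
We prove the bound $O(\sqrt{DT})$. It is trivial if $T\le D$, so assume $T>D$ and put $\gamma_0=\sqrt{D/T}$. Every phase that is run has $\Gamma\eps\ge\gamma_0/2$. For large $C_1$ we have $D\ge\Gamma^2$, and so $\eps\ge1/(4T)$.

By induction, Lemma~\ref{lem:phase2} applies to each phase. The total gap of the phases is a geometric sum, which is $O(D/\gamma_0)$. The remaining periods add at most $T\gamma_0$, and the excluded events add at most $2$. \done

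\section{Proofs for Section~\ref{sec:lp}}

\pf{Theorem~\ref{thm:lp}}
Each period is charged at most $2$, so we may assume $T>D$. Put $\gamma_0=\sqrt{D/T}$, and write $\gamma=\Gamma\eps$ for a phase. For large $C_1$, Lemmas~\ref{lem:phase} and~\ref{lem:phase2} give the following for either algorithm, outside an event of probability $\delta$ per evaluation. At the end of each phase,
\[
\lambda\le G(u)\le f_u(\bar z)\le\lambda+\gamma,\qquad\text{where }G(u)=\min_{x\in\cX}f_u(x).
\]
By that time the evaluation has lasted at most $D/\gamma^2$ periods, and its gaps sum to at most $D/\gamma$.

\emph{Properties of $G$.} Let $u\le u^*$. Every $x$ either violates a constraint or has $g_0(x)\ge u$, so $f_u\ge0$. It follows that the charge for playing $x$ is at most $2f_u(x)$. Evaluating $f_u$ at an optimal solution gives $G(u)\le(u^*-u)/2$, and so $G(u^*)=0$. Finally, $G$ is convex, because $f_u(x)$ is jointly convex in $(x,u)$.

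\emph{Cost of one evaluation at $u\le u^*$.} Let $\gamma\ge\gamma_0/2$ belong to its last phase. The preceding phase did not return a value, so $G(u)\le22\gamma$. If there is no preceding phase, the same bound holds because $\gamma\ge1$. The values of $f_u$ at the points played therefore sum to at most
\[
\frac D\gamma+22\gamma\cdot\frac{D}{\gamma^2}\le46\sqrt{DT}.
\]
If the evaluation ends by playing $\bar z$ in all remaining periods, then $f_u(\bar z)<11\gamma_0$, and those periods are charged at most $22\sqrt{DT}$. If it returns a value $\hat G$, then
\begin{equation}\label{eq:ret}
5\gamma_0\le\hat G\le G(u)\le1.1\,\hat G .
\end{equation}

\emph{Every level evaluated is at most $u^*$.} We use induction, starting from $-1\le u^*$. Let $(u,\hat G)$ be the current pair. The first step $s=\hat G$ is valid, because $\hat G\le G(u)\le u^*-u$.

Suppose that $u+s\le u^*$ and that its evaluation returns at least $0.6\,\hat G$. By \eqref{eq:ret}, $G(u+s)\ge G(u)/2$. By convexity,
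\[
G(u+s)\le G(u)\Big(1-\frac{s}{u^*-u}\Big).
\]
Together these give $u+2s\le u^*$, so the next step is valid too.

\emph{Number of evaluations.} The value $\hat G$ lies in $[5\gamma_0,1]$ and is multiplied by less than $0.6$ at each replacement. So it is replaced $O(\log T)$ times. Between replacements, $s$ doubles within $[5\gamma_0,2]$. There are therefore $O(\log^2T)$ evaluations. Their excluded events contribute $O(T\delta\log^2T)$ to the expectation. Hence $R_T^{\mathrm{LP}}=O(\sqrt{DT}\log^2T)$, which gives both upper bounds.

\emph{Lower bound.} Take a max-min instance of Theorem~\ref{thm:lower} in dimension $d-1$, and add a coordinate $r$ ranging over $[-1,1]$ in the convex hull. Consider the program with objective $r$ and constraints $(g_j(x)-r)/2\le0$. Its reports can be simulated from those of the max-min instance, and its value is $v^*$. Also
\[
f(x)-v^*=(f(x)-r)+(r-v^*)
\]
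is at most three times the charge for $(x,r)$. So the bound of Theorem~\ref{thm:lower} holds for $R_T^{\mathrm{LP}}$, with a smaller constant. \done

\end{document}
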